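# Beating the Exact Kernel With Fewer Landmarks: Sharp Rates for Spectrum Learning on Nyström Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Nyström kernel map can be adapted to a task by keeping the eigenvectors of the landmark kernel matrix and relearning its eigenvalues from the labels. We ask whether the exact kernel matrix remains the ideal that the landmarks should imitate once this is done. It does not. For the least-squares support vector machine (SVM) with the Laplace kernel on an interval, we determine the worst-case risk up to logarithmic factors, as a function of the sample size $n$, the number $k$ of random landmarks, and the number of jumps of the target. With $k=n^{2/3}$, a learned spectrum attains the minimax rate $n^{-2/3}$ for piecewise Lipschitz targets. The exact kernel map, the optimal rank-$k$ map, and equally spaced landmarks cannot improve on $n^{-1/2}$, even if their spectrum is chosen by an oracle that knows the target. For targets of bounded variation, the best rate with random landmarks is $n^{-3/5}$, at $k=n^{3/5}$. The gain is produced by the sampling noise in the landmarks, which localizes the features.**

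***Index Terms*— Kernel learning, least-squares SVM, localization, low-rank approximation, Nyström method.**

## I. Introduction

The Nyström method [2] turns a kernel machine into a linear model on $k$ features computed from $k$ landmark points. It is normally viewed as a compromise forced by limited resources. Its theory accordingly bounds what is lost relative to the exact kernel [4]–[7], and landmarks are designed to make the approximation as faithful as possible [3], [8].

Lan *et al.* [1] follow this principle in their low-rank linearized SVM (LLSVM). They take the top eigenvectors of the full kernel matrix as the optimal map and approach it with $k$-means landmarks. They also introduce LLSVM², which keeps the landmark eigenvectors and relearns the eigenvalues from labels. This second step changes the role of the landmarks. With the original eigenvalues, only the span of the features matters. With learned eigenvalues, the individual eigenvectors matter, because they are the only directions that can be reweighted.

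This raises a question that, to our knowledge, has not been studied: *when the spectrum is learned, is a more faithful kernel map still a better one?* We answer it for the Laplace kernel on an interval and the squared loss.

First, for Lipschitz targets with $m$ jumps of bounded total size, we show that $k\ge\sqrt n$ random landmarks and a learned spectrum give risk
$$
n^{-2/3}+R(n,k,m),\qquad R(n,k,m)=\frac1k+\frac{\min\{\sqrt{mk},\,(nk)^{1/4}\}}{n}, \tag{1}
$$
up to logarithmic factors. Second, we prove that no choice of spectrum avoids the term $R$. Beyond a certain point, therefore, the best achievable risk *increases* polynomially with $k$, until it reaches $n^{-1/2}$ at the exact kernel $k=n$. Third, we show that the gain disappears if the landmarks are the $k$-means centers of the input distribution. Table I collects the consequences.

**TABLE I. Worst-Case Squared Error, up to Logarithmic Factors**

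| Kernel map | Spectrum | Fixed number of jumps | Bounded variation |
|---|---|---|---|
| Any label-free map | not learned | $\ge n^{-1/2}$ | $\ge n^{-1/2}$ |
| Exact or optimal rank-$k$ | oracle | $\ge n^{-1/2}$ | $\ge n^{-1/2}$ |
| Equally spaced landmarks | oracle | $\ge n^{-1/2}$ | $\ge n^{-1/2}$ |
| Random landmarks, best $k$ | learned | $n^{-2/3}$ at $k=n^{2/3}$ | $n^{-3/5}$ at $k=n^{3/5}$ |

The mechanism is as follows. With equally spaced landmarks, the features resemble sinusoids, and a jump is spread over all of them. With random landmarks, a feature of frequency $\omega>\sqrt k$ is confined to an interval of length about $k/\omega^2$. A jump then meets only about $\sqrt k$ of the $k$ features, and the labels can switch the others off.

## II. Transforming Spectrum Learning to Sparse Regression

Let $(x_j,y_j)$, $j\le n$, be i.i.d., with $x_j$ uniform on $[0,1]$, $y_j\in\{\pm1\}$, and $\mathbb E[y\mid x]=f(x)$. The risk of a predictor $\hat f$ is $\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L^2[0,1]$. For $m\in\{1,2,\dots,\infty\}$, let $\mathcal F_m$ consist of the functions $f:[0,1]\to[-1,1]$ of the form
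$$
f(x)=g(x)+\int_{[0,1]}\mathbf 1\{t<x\}\,dc(t). \tag{2}
$$
Here $g$ is 1-Lipschitz with $|g|\le1$, and $c$ is a signed measure of total variation at most 1, supported on at most $m$ points. For $m=\infty$ the support is unrestricted, which gives a bounded variation class.

We use the kernel $\kappa(x,x')=e^{-|x-x'|}$ and landmarks $z_1<\dots<z_k$, with $k\le n$. As in [1], $\mathbf K_{zz}=\mathbf U_z\Lambda_z\mathbf U_z^\top$ is the landmark kernel matrix, with eigenpairs $(\lambda_i,\mathbf u_i)$ in decreasing order, and $\mathbf K_{rz}$ is the kernel matrix between inputs and landmarks. A *spectrum* is a vector $\mu\in[0,\infty)^k$. It defines a kernel map and a least-squares SVM [11] without offset:
$$
\mathbf F_\mu=\mathbf K_{rz}\mathbf U_z\operatorname{diag}(\mu)^{1/2},\qquad \min_{\mathbf w}\ \tfrac1n\|\mathbf y-\mathbf F_\mu\mathbf w\|_2^2+\|\mathbf w\|_2^2. \tag{3}
$$
The regularization parameter is absorbed in $\mu$, and $f_\mu$ denotes the resulting predictor. The map of LLSVM has $\mu_i\propto1/\lambda_i$, while LLSVM² computes $\mu$ from the labels.

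We compare two schemes.

- *Random landmarks* are the first $k$ inputs, sorted. The case $k=n$ is the exact kernel map. It contains the optimal map of every rank, obtained by setting the trailing $\mu_i$ to zero.
- *Grid landmarks* are $z_l=(l-\frac12)/k$, the optimal $k$-means centers of the input distribution.

Let $\nu_X,\nu_Z$ be the empirical probability measures of the inputs and the landmarks, with inner products $\langle\cdot,\cdot\rangle_X$ and $\langle\cdot,\cdot\rangle_Z$. Define the features and their frequencies by
$$
\phi_i(x)=\frac{\sqrt k}{\lambda_i}\sum_l(\mathbf u_i)_l\,\kappa(x,z_l),\qquad \omega_i=\sqrt{2k/\lambda_i}.
$$
Since $\phi_i(z_l)=\sqrt k(\mathbf u_i)_l$, the features are an orthonormal basis of $L^2(\nu_Z)$. Put $\theta_i(u)=\langle u,\phi_i\rangle_Z$ and
$$
L=\log n,\qquad J_0=k/L^4,\qquad \tau=L/\sqrt n .
$$
Throughout, $n$ exceeds an absolute constant. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ hide absolute constants, and $C,c_0,c_1$ denote positive absolute constants.

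**Algorithm 1** (Spectrum Learning With Random Landmarks)

1. Select $k$ random landmarks and diagonalize $\mathbf K_{zz}$.
2. Let $\hat\beta$ minimize $\|y-\sum_i\beta_i\phi_i\|_X^2+2\tau\|\beta\|_1$, subject to $\beta_i=0$ whenever $\omega_i>J_0$.
3. Set $\hat\mu_i=k|\hat\beta_i|/(\tau\lambda_i^2)$ and return $\hat f=f_{\hat\mu}$.

The algorithm does not use $m$. It rests on the known equivalence between learning diagonal weights and $\ell_1$ regularization [12].

*Proposition 1:* For every $\mu$, the coefficients of $f_\mu=\sum_i\beta_i\phi_i$ satisfy
$$
\beta_i\,\langle y-f_\mu,\phi_i\rangle_X\ge0\quad\text{for all } i. \tag{4}
$$
Moreover, $f_{\hat\mu}=\sum_i\hat\beta_i\phi_i$.

*Proof:* The $i$th feature in (3) is $\sqrt{d_i}\,\phi_i$ with $d_i=\mu_i\lambda_i^2/k$, so $\beta_i=\sqrt{d_i}\,w_i$. The unique minimizer is characterized by $w_i=\sqrt{d_i}\langle y-f_\mu,\phi_i\rangle_X$, which gives (4). In step 2, the residual has inner product $\tau\operatorname{sign}\hat\beta_i$ with $\phi_i$ whenever $\hat\beta_i\ne0$. Hence the characterization holds with $d_i=|\hat\beta_i|/\tau$. □

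## III. Shape of the Low-Rank Features

In this section $\sqrt n\le k\le n$. Since $(1-\partial_x^2)\kappa(\cdot,z)$ is twice the point mass at $z$,
$$
-\phi_i''+\phi_i=\omega_i^2\,\phi_i\,\nu_Z\quad\text{on }\mathbb R. \tag{5}
$$
Thus the features are the modes of a string with a mass at each landmark. With $\langle u,v\rangle_H=\int_{\mathbb R}(u'v'+uv)$, equation (5) gives $\langle u,\phi_i\rangle_H=\omega_i^2\theta_i(u)$. So the functions $\phi_i/\omega_i$ are $H$-orthonormal, and
$$
\sum_i\omega_i^2\theta_i(u)^2\le\|u\|_H^2,\qquad \sum_i\theta_i(u)^2=\|u\|_Z^2. \tag{6}
$$
Functions on $[0,1]$ are extended by $u(0)e^{x}$ and $u(1)e^{1-x}$ when we take their $H$-norm. The features already have this form outside $[0,1]$.

### A. Deterministic Estimates

Let $\delta=L^2/k$. Call a probability measure $\nu$ on $[0,1]$ *regular* if $|I|/2\le\nu(I)\le2|I|$ for every interval $I\subset[0,1]$ with $|I|\ge\delta$. Lebesgue measure and the grid measure are regular. By Chernoff's bound on cells of length about $\delta/20$, both $\nu_X$ and the random $\nu_Z$ are regular with probability at least $1-n^{-7}$. If $\nu_Z$ is regular, all gaps between landmarks, including the two end gaps, have length at most $\delta$.

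For $1\le J\le1/\delta$, divide $[0,1]$ into $\lfloor J\rfloor$ equal cells $I$. On each cell, $\sup_Iu^2\le2\nu(I)^{-1}\int_Iu^2d\nu+2|I|\int_Iu'^2$. For regular $\nu$ and $\nu'$ it follows that
$$
\|u\|_{\nu'}^2\lesssim\frac1J\sum_I\sup_Iu^2\lesssim\|u\|_\nu^2+J^{-2}\|u'\|^2. \tag{7}
$$

Write $V_J=\operatorname{span}\{\phi_i:\omega_i\le J\}$, $Pu=\sum_{\omega_i\le J_0}\theta_i(u)\phi_i$, and $s_i(t)=\theta_i(\mathbf 1_{(t,1]})$.

*Lemma 1:* Let $\nu_Z$ and $\nu$ be regular, and let $1\le J\le J_0$.

(i) $\|u\|_\nu\asymp\|u\|_Z$ for $u\in V_{J_0}$.

(ii) $\sum_{\omega_i\le J}\phi_i(x)^2\lesssim J$ on $[0,1]$. In particular, $\dim V_J\lesssim J$.

(iii) There is an absolute constant $B\ge2$ such that the band $\mathcal I_J=\{i:J<\omega_i\le\min(BJ,J_0)\}$ has $|\mathcal I_J|\asymp J$ whenever $BJ\le J_0$.

(iv) For $f\in\mathcal F_\infty$, we have $\sum_{\omega_i>J}\theta_i(f)^2\lesssim1/J$ and $\|f-Pf\|_\nu^2\lesssim1/J_0$.

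(v) If $\sqrt k\le\omega_i\le J_0$, then $\int_0^1(\phi_i'^2-\phi_i^2)\ge\omega_i^2/2$ and $s_i(t)=\omega_i^{-2}\phi_i'(t+)+O(\omega_i^{-3/2})$.

*Proof:* On $V_J$ we have $\|u'\|\le J\|u\|_Z$.

(i) Apply (7) at scale $1/\delta$ in both directions. The derivative term is at most $L^{-4}\|u\|_Z^2$ and can be absorbed.

(ii) By (7), $u(x)^2\lesssim J\|u\|_Z^2$ on $V_J$. Maximizing over $u$ gives the first claim, and integrating against $\nu_Z$ gives the second.

(iii) For an integer $D\le J_0$, the span of $\sin(\pi lx)$, $l\le D$, contains a nonzero $u$ with $\theta_i(u)=0$ for all $i<D$. The argument for (i) gives $\|u\|\lesssim\|u\|_Z$, and $\|u\|_H\lesssim D\|u\|$. So (6) yields $\omega_D\lesssim D$. Combine this with (ii) and take $B$ large.

(iv) Let $f_J$ interpolate $f$ linearly between the cell endpoints. If $v_I$ is the variation of $f$ on the closed cell $I$, then $|f-f_J|\le v_I$ there and $\int_If_J'^2\le v_I^2/|I|$. Since $\sum v_I\le2$, we get $\|f-f_J\|_\nu^2\lesssim1/J$ for every regular $\nu$, and $\|f_J\|_H^2\lesssim J$. Now (6) gives the first claim.

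For the second, take $J=J_0$ and write $f-Pf=(f-f_J)+P(f_J-f)+u$ with $u=f_J-Pf_J$. The middle term is controlled by (i). As $P$ is an $H$-orthogonal projection, $\|u\|_H^2\lesssim J$, and (6) gives $\|u\|_Z^2\lesssim1/J$. Apply (7) to $u$.

(v) By (i) and (ii), $\|\phi_i\|\lesssim1$ and $\phi_i(0)^2+\phi_i(1)^2\lesssim\omega_i$. Since $\phi_i'^2=\phi_i^2$ outside $[z_1,z_k]$, the integral equals $\omega_i^2-2\int_{\mathbb R}\phi_i^2=\omega_i^2-O(\omega_i)$. Integrating (5) over $(t,\infty)$ gives $\omega_i^2s_i(t)=\phi_i'(t+)+\int_t^\infty\phi_i$, and the last term is $O(\sqrt{\omega_i})$. □

### B. Localization

It is classical that the modes of a disordered chain of $k$ masses localize above index $\sqrt k$ [16]–[18]. We need a version for (5) that holds for all modes in our range at once and loses only logarithms, so we include a proof. It combines the weak-disorder expansion of Pastur and Figotin [19] with a change of variables in the style of Kunz and Souillard [20] and Ducatez [21].

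Fix $\omega\in[\sqrt k,J_0]$ and put $\varepsilon=\omega/k$, so that $k^{-1/2}\le\varepsilon\le L^{-4}$. The *amplitude* of a solution $\psi$ of $-\psi''+\psi=\omega^2\psi\nu_Z$ is
$$
r(x)=\big(\psi(x)^2+\omega^{-2}\psi'(x+)^2\big)^{1/2}.
$$
Between landmarks $|(\log r)'|\le\omega$, and at a landmark $r$ changes by a factor $1+O(\varepsilon)$. If $\nu_Z$ is regular, $r$ therefore changes by a bounded factor across each gap. The *left solution* equals $e^{x-z_1}$ for $x\le z_1$, and the *right solution* equals $e^{z_k-x}$ for $x\ge z_k$. Let $h_l=z_{l+1}-z_l$.

*Lemma 2:* If all $h_l=1/k$, the left solution has $r(z_a)\asymp r(z_b)$ for all $a,b$. If the $h_l$ are independent exponentials of mean $1/k$, then with probability at least $1-n^{-12}$ it satisfies
$$
\Big|\log\frac{r(z_b)}{r(z_a)}-\frac\sigma8\Big|\le\frac{\sigma}{40}+C\big(1+\sqrt{L^3\sigma}\big),\qquad \sigma=\varepsilon^2(b-a), \tag{8}
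$$
for all $a<b$.

*Proof:* Let $(p,q)=(\psi,\psi'/\omega)$ just after a landmark, and let the next gap be $h=\gamma/k$. Crossing the gap multiplies this vector by
$$
\begin{pmatrix}\cosh h&\omega\sinh h\\ \omega^{-1}\sinh h&\cosh h\end{pmatrix},
$$
and the next landmark subtracts $\varepsilon$ times the first coordinate from the second. Up to a relative error $O(h/\omega+h^2+\omega h^3)$, one step is therefore
$$
p^+=p+\varepsilon\gamma q,\qquad q^+=q-\varepsilon p^+. \tag{9}
$$
For $\gamma=1$, the map (9) preserves $Q=p^2+\varepsilon pq+q^2$, and the error is $O(1/k)$ per step. This proves the first claim.

In the random case, condition on $\gamma\le20L$ for all gaps, which fails with probability at most $n^{-19}$. The gaps remain independent, and $\zeta=\gamma-1$ has $\mathbb E\zeta=O(n^{-10})$ and $\mathbb E\zeta^2=1+O(n^{-10})$. Since $\omega^2\ge k$, the error in (9) is $O(\varepsilon^3L^3)$.

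The map (9) is the map for $\gamma=1$ applied to $(p+\varepsilon\zeta q,q)$. It thus changes $Q$ by $\varepsilon\zeta(2pq+\varepsilon q^2)+\varepsilon^2\zeta^2q^2$. Write $(p,q)=r(\sin\alpha,\cos\alpha)$ and $\Gamma(\alpha)=\frac14\sin2\alpha+\frac1{16}\sin4\alpha$. Using $\cos^2\alpha-\frac12\sin^22\alpha=\frac14+\Gamma'(\alpha)$, we obtain
$$
\log\frac{Q^+}{Q}=\varepsilon\zeta\,\frac{2pq+\varepsilon q^2}{Q}+\varepsilon^2\zeta^2\Big(\frac14+\Gamma'(\alpha)\Big)+O(\varepsilon^3L^3),
$$
$$
\alpha^+-\alpha=\varepsilon(1+\zeta\cos^2\alpha)+O(\varepsilon^2L^2).
$$
Hence $W=\log Q-\varepsilon\Gamma(\alpha)$ has increments of size $O(\varepsilon L)$, with conditional mean $\varepsilon^2(\frac14+O(1/L))$. By Azuma's inequality and a union bound, its martingale part changes by at most $C\varepsilon L\sqrt{(b-a)L}$ between all $a<b$, except with probability $n^{-13}$. Finally, $W=2\log r+O(\varepsilon)$. □

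Lemma 2 concerns a fixed frequency, whereas the $\omega_i$ depend on the gaps. The next lemma handles this dependence. Let $r_i$ be the amplitude of $\phi_i$.

*Lemma 3:* Consider the indices with $\sqrt k\le\omega_i\le J_0$. For grid landmarks, $r_i\lesssim1$ on $[0,1]$. For random landmarks, with probability at least $1-n^{-6}$, the measure $\nu_Z$ is regular and the following hold.

(i) $r_i^2\lesssim L^3\omega_i^2/k$ on $[0,1]$.

(ii) $r_i\le n^{-2}$ on $[0,1]\setminus T_i$, for an interval $T_i$ of length $O(L^3k/\omega_i^2)$.

(iii) For $\sqrt k\le J\le J_0$, each $x\in[0,1]$ lies in $T_i$ for $O(L^3k/J)$ indices $i\in\mathcal I_J$.

*Proof:* Each $\phi_i$ is a multiple of both the left and the right solution at frequency $\omega_i$. In particular, the eigenvalues are simple, and so are smooth functions of the gaps. When $\nu_Z$ is regular, Lemma 1(i) gives $\int_0^1r_i^2\lesssim1$. The grid claim now follows from Lemma 2.

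*Step 1: Averaging over one gap.* Suppose first that $h_1,\dots,h_{k-1}$ are independent exponentials of mean $1/k$. Let $A_l$ be the set of $\omega^2\in[k,J_0^2]$ for which either (8) fails for the left solution on $z_1,\dots,z_l$, or its mirror image fails for the right solution on $z_k,\dots,z_{l+1}$. This set does not depend on $h_l$. By Lemma 2, its expected Lebesgue measure is at most $2k^2n^{-12}$.

The quantity $D_{il}=\phi_i'^2-\phi_i^2$ is constant on the $l$th gap. There $\lambda_i\phi_i/\sqrt k=G_-+G_+$, where $G_-$ and $G_+$ collect the landmarks on the left and on the right, and $G_\pm'=\pm G_\pm$. Differentiating $\lambda_i=\mathbf u_i^\top\mathbf K_{zz}\mathbf u_i$ gives $\partial\lambda_i/\partial h_l=-2G_-G_+=\lambda_i^2D_{il}/(2k)$. Therefore
$$
\partial\omega_i^2/\partial h_l=-D_{il}.
$$

Fix $\omega$ and the other gaps. In a local coordinate $x\in(0,h_l)$, the left and right solutions are $ae^{-x}+be^x$ and $a'e^{h_l-x}+b'e^{x-h_l}$, with coefficients that do not depend on $h_l$. They are proportional exactly when $ab'=a'be^{2h_l}$. If $D_{il}\neq0$, then $ab\ne0$, and this equation has at most one solution $h_l$. So at most one pair $(i,h_l)$ has $\omega_i=\omega$ and $D_{il}\ne0$. Changing variables from $h_l$ to $\omega_i^2$ yields
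$$
\int_0^\infty\sum_i|D_{il}|\,\mathbf 1\{\omega_i^2\in A_l\}\,dh_l\le|A_l|.
$$
The density of $h_l$ is at most $k$. Summing over $l$ and applying Markov's inequality, we find that except with probability $2n^{-8}$,
$$
D_{il}\ge1\ \Longrightarrow\ \omega_i^2\notin A_l\qquad\text{for all }i,l. \tag{10}
$$

The event (10) depends only on the gaps. For random landmarks, these have density $k!\,(1-\sum h_l)_+$. This is at most $k!\,e^k/k^{k-1}\lesssim k^{3/2}$ times the exponential density. Thus (10) and regularity hold together with probability at least $1-n^{-6}$.

*Step 2: Consequences.* By Lemma 1(v), $\sum_lh_lD_{il}\ge1$, so $D_{il}\ge1$ for some $l$. By (10), $r_i$ obeys (8) on both sides of that gap, in the direction toward it.

In particular, $r_i$ changes by a bounded factor over any $M=\lfloor\varepsilon^{-2}L^{-3}\rfloor$ consecutive landmarks. Here $L^5/2\le M\le k$, so by regularity these landmarks span a length of at least $M/(2k)$. Together with $\int_0^1r_i^2\lesssim1$, this gives (i).

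By (i), $r_i(z_l)\lesssim\sqrt n$. Then (8) gives $r_i(z_a)\le n^{-3}$ once $|a-l|$ exceeds a large multiple of $L^3/\varepsilon^2$. Regularity converts this into (ii).

Each feature counted in (iii) has at least half of its squared $L^2(\nu_Z)$ norm within distance $O(L^3k/J^2)$ of $x$. Integrate Lemma 1(ii) against $\nu_Z$ over that neighborhood. □

## IV. Risk of the Learned Spectrum

### A. Upper Bound

*Theorem 1:* For $\sqrt n\le k\le n$ and $1\le m\le\infty$, Algorithm 1 satisfies
$$
\sup_{f\in\mathcal F_m}\mathbb E\|\hat f-f\|^2\lesssim L^5\big(n^{-2/3}+R(n,k,m)\big).
$$

*Proof:* Put $\theta_i=\theta_i(f)$ and $\xi_i=\langle y-f,\phi_i\rangle_X$. With probability at least $1-n^{-5}$, the measure $\nu_X$ is regular, Lemma 3 applies, and $|\xi_i|\le\tau$ whenever $\omega_i\le J_0$. The last property follows from Hoeffding's inequality given the inputs, since $\|\phi_i\|_X\lesssim1$. The complementary event contributes $O(n^{-2})$ to the risk, because always $\|\hat\beta\|_1\le1/(2\tau)$ and $\|\phi_i\|\le\omega_i\le n$ for the features used.

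*Step 1: An oracle inequality.* We use the standard lasso argument [15]. Let $S=\{i:\omega_i\le J_0,\ |\theta_i|>\tau\}$ and $f^\circ=\sum_{i\in S}\theta_i\phi_i$. Let $v$ be the coefficient vector of $\hat f-f^\circ$. Comparing the objective values of $\hat f$ and $f^\circ$ gives
$$
\|\hat f-f\|_X^2\le\|f^\circ-f\|_X^2+4\tau\sum_{i\in S}|v_i|.
$$
By Lemma 1(i), $\|v\|_2^2\lesssim\|f^\circ-f\|_X^2+\tau\sqrt{|S|}\,\|v\|_2$, so $\|v\|_2^2\lesssim\|f^\circ-f\|_X^2+\tau^2|S|$. Parts (i) and (iv) of Lemma 1 now give
$$
\|\hat f-f\|^2\lesssim\frac1{J_0}+\sum_{\omega_i\le J_0}\min(\theta_i^2,\tau^2). \tag{11}
$$

*Step 2: Sparsity.* The indices with $\omega_i\le\sqrt k$ contribute $O(\sqrt k\,\tau^2)$, which is $O(L^2R)$. The others lie in $O(L)$ bands $\mathcal I_J$ with $J\ge\sqrt k$. In one band, use (2) to write $\theta_i=\theta_i'+\theta_i''$, where
$$
\theta_i'=\int_{T_i}s_i\,dc,\qquad \theta_i''=\theta_i(g)+\int_{[0,1]\setminus T_i}s_i\,dc .
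$$
Outside $T_i$ we have $|s_i|\lesssim J^{-3/2}$, by Lemmas 1(v) and 3(ii). Applying (6) to $g$, we obtain $\sum_{\mathcal I_J}\theta_i''^2\lesssim J^{-2}$. Hence
$$
\sum_{\mathcal I_J}\min(\theta_i''^2,\tau^2)\lesssim\min(J^{-2},J\tau^2)\le\tau^{4/3}.
$$

By Lemma 3(iii), only $O(mL^3k/J)$ of the $\theta_i'$ are nonzero. The same lemma, Cauchy–Schwarz, and Lemma 1(iv) give
$$
\sum_{\mathcal I_J}|\theta_i'|\le\sup_t\sum_{i\in\mathcal I_J:\,t\in T_i}|s_i(t)|\lesssim\frac{L^{3/2}\sqrt k}{J}.
$$
Consequently
$$
\sum_{\mathcal I_J}\min(\theta_i'^2,\tau^2)\lesssim\min\Big\{J\tau^2,\ \frac{mL^3k\tau^2}{J},\ \frac{L^{3/2}\sqrt k\,\tau}{J}\Big\}.
$$
The geometric means of the first entry with the other two are $L^{7/2}\sqrt{mk}/n$ and $L^{9/4}(nk)^{1/4}/n$. Summing over the bands in (11) completes the proof. □

### B. Lower Bound for Every Spectrum

In the next theorem the infimum is inside the expectation. The spectrum may therefore depend on the inputs, the labels, and $f$ itself. This covers the closed-form spectrum of [1] with any tuning.

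*Theorem 2:* Let $1\le k\le n$ and $1\le m\le\infty$. Then
$$
\sup_{f\in\mathcal F_m}\mathbb E\inf_{\mu\ge0}\|f_\mu-f\|^2\gtrsim L^{-19}\cdot
\begin{cases}R(n,k,m)&\text{for random landmarks,}\\ n^{-1/2}&\text{for grid landmarks.}\end{cases}
$$

The proof uses (4) to force an error in each coefficient on which the label noise opposes the signal. We must then pass from coefficient errors to $L^2$ error. This takes care, because nearly coincident landmarks can make $\|u\|_Z$ much larger than $\|u\|$.

*Lemma 4:* Let $k\ge\sqrt n$ and $\sqrt k\le J\le J_0/B$. For either scheme, the following hold with probability at least $1/2$ over the inputs. The measures $\nu_X,\nu_Z$ are regular, Lemma 3 applies, and
$$
\sum_{i\in\mathcal I_J}|\langle u,\phi_i\rangle_\nu|\lesssim L^4\sqrt J\,\|u\|
$$
for all $u\in\operatorname{span}\{\phi_1,\dots,\phi_k\}$ and $\nu\in\{\nu_X,\nu_Z\}$.

*Proof:* The sum equals $\langle u,\chi\rangle_\nu$ for some $\chi=\sum_{\mathcal I_J}\pm\phi_i$. Every such $\chi$ has $\|\chi\|_Z^2\lesssim J$ and $\|\chi'\|^2\lesssim J^3$. Put $z_0=0$, $z_{k+1}=1$, and
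$$
U_l=[z_{l-1},z_{l+1}],\qquad w_l=\frac1{k|U_l|},\qquad \chi_l=\sup_{U_l}|\chi|.
$$
On each gap $u''=u$, so $|u|$ is convex there. Also, $|u|$ decays outside $[z_1,z_k]$. Thus $|u|\le\sum_l|u(z_l)|\mathbf 1_{U_l}$ on $[0,1]$.

Rescaling a gap to unit length gives the equation $u''=h^2u$ with $h\le1$. The supremum and $L^2$ norms of its solutions are equivalent uniformly in $h$. Hence $|U_l|u(z_l)^2\lesssim\int_{U_l}u^2$. Since $\nu(U_l)\le4\delta$, Cauchy–Schwarz yields
$$
\langle u,\chi\rangle_\nu\lesssim L^2\|u\|\Big(\frac1k\sum_lw_l\chi_l^2\Big)^{1/2}. \tag{12}
$$

Split the landmarks into $O(J)$ consecutive blocks $G$ of size $b=\lceil k/J\rceil$, the last possibly shorter. By regularity, each set $\bigcup_{l\in G}U_l$ meets $O(1)$ cells of (7), and each cell meets $O(1)$ such sets. So (7) gives $J^{-1}\sum_G\max_{l\in G}\chi_l^2\lesssim J$. With $Y_G=\sum_{l\in G}w_l$, we get
$$
\frac1k\sum_lw_l\chi_l^2\lesssim J+\frac{\|\chi\|_\infty^2}{k}\sum_G(Y_G-4b)_+. \tag{13}
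$$
For the grid, $w_l\le1$ and the last sum vanishes.

For random landmarks, Lemmas 1(ii) and 3 give $\|\chi\|_\infty^2\lesssim(L^3k/J)\,J=L^3k$. Represent the $k+1$ gaps as $e_l/\sum_{j=0}^ke_j$, with independent standard exponentials $e_j$. The variable $1/(e_{l-1}+e_l)$ has mean 1 and exceeds $t$ with probability at most $t^{-2}$. Let $v_l$ be its minimum with $n$. Then $\mathbb Ev_l^2\lesssim L$, and with probability $1-o(1)$ we have $w_l\le2v_l$ for all $l$.

Nonadjacent $v_l$ are independent, so $Y_G'=\sum_{l\in G}v_l$ has mean at most $b$ and variance $O(Lb)$. Thus $\mathbb E(Y_G'-2b)_+\le\operatorname{Var}(Y'_G)/b\lesssim L$. By Markov's inequality, $\sum_G(Y_G-4b)_+\lesssim LJ$ with probability at least $2/3$. Then (13) is $O(L^4J)$, and (12) finishes the proof. □

*Proof of Theorem 2:* It suffices to bound the risk averaged over a random $f$ that is independent of the inputs.

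*Step 1: The term $1/k$.* Take $f=\frac12\mathbf 1_{(t,1]}$ with $t$ uniform, and let $h=1/(8(k+2))$. With probability at least $1/2$, the interval $(t-2h,t+2h)$ lies in $[0,1]$ and contains no landmark. For $x\in(t-h,t)$, the expression
$$
u(x-h)-2\cosh(h)\,u(x)+u(x+h)
$$
then equals $0$ for every $u=f_\mu$ and $1/2$ for $u=f$. Applying it to $f_\mu-f$, squaring, and integrating gives $\|f_\mu-f\|^2\gtrsim1/k$.

*Step 2: The critical band.* Put $k'=k$ for random landmarks and $k'=n$ for the grid. Let
$$
m_0=\big\lfloor\min(m,\sqrt{n/k'})\big\rfloor,\qquad J=\sqrt{m_0k'}\in[\sqrt k,\sqrt n].
$$
It remains to prove a lower bound of order $L^{-19}J/n$. By Step 1, we may assume
$$
1/k\le L^{-19}J/n. \tag{14}
$$
Then $k\ge L^{19}\sqrt n$, so $BJ\le J_0$. Condition on inputs for which Lemma 4 holds.

*Step 3: Many coefficients are opposed by the noise.* Take
$$
f=\frac1{2m_0}\sum_{a=1}^{m_0}\eta_a\mathbf 1_{(t_a,1]}\in\mathcal F_m,
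$$
with independent uniform signs $\eta_a$ and locations $t_a$. Define $\theta_i$ and $\xi_i$ as before. For $i\in\mathcal I_J$, Lemmas 1(v) and 3 give $\|s_i\|^2\gtrsim J^{-2}$ and $\|s_i\|_\infty^2\lesssim L^3m_0J^{-2}$. Therefore
$$
\mathbb E\theta_i^2=\frac{\|s_i\|^2}{4m_0}\gtrsim\frac1{m_0^2k'}\ge\frac1n,\qquad
\frac{\mathbb E\theta_i^4}{(\mathbb E\theta_i^2)^2}\le3+\frac{\|s_i\|_\infty^2}{m_0\|s_i\|^2}\lesssim L^3 .
$$
By the Paley–Zygmund inequality, $|\theta_i|\ge c_0/\sqrt n$ with probability $\gtrsim L^{-3}$.

Given $f$, the variables $y_j-f(x_j)$ are independent, centered and bounded, with variance at least $3/4$. Lemma 1(i) thus gives $\mathbb E\xi_i^2\asymp1/n$ and $\mathbb E\xi_i^4\lesssim1/n^2$. The positive and negative parts of $\xi_i$ both have mean $\frac12\mathbb E|\xi_i|$, which is $\gtrsim n^{-1/2}$ by Hölder's inequality. By Paley–Zygmund again, after decreasing $c_0$, each of the events $\pm\xi_i\ge c_0/\sqrt n$ has probability $\gtrsim1$.

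Let $N$ count the $i\in\mathcal I_J$ with $\theta_i\xi_i<0$ and $|\theta_i|,|\xi_i|\ge c_0/\sqrt n$. We have shown that $\mathbb EN\gtrsim J/L^3$.

*Step 4: No spectrum repairs them.* For any $\mu$, set $a_i=\langle f_\mu-f,\phi_i\rangle_Z$ and $b_i=\langle f_\mu-f,\phi_i\rangle_X$. Condition (4) reads
$$
(\theta_i+a_i)(\xi_i-b_i)\ge0 .
$$
For each index counted by $N$, this forces $|a_i|+|b_i|\ge c_0/\sqrt n$. Apply Lemma 4 to $f_\mu-Pf$, and treat $Pf-f$ by Cauchy–Schwarz and Lemma 1(i), (iv). This gives
$$
\frac{N}{\sqrt n}\lesssim\sum_{\mathcal I_J}(|a_i|+|b_i|)\lesssim L^4\sqrt J\,\big(\|f_\mu-f\|+J_0^{-1/2}\big)
$$
simultaneously for all $\mu$. Hence
$$
\mathbb E\inf_\mu\|f_\mu-f\|\ge c_1L^{-7}\sqrt{J/n}-L^2/\sqrt k .
$$
By (14), the last term is at most $L^{-15/2}\sqrt{J/n}$. Apply Jensen's inequality and remove the conditioning, which costs a factor of at most 2. □

### C. Choice of the Landmark Size

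Every estimator has worst-case risk at least of order $n^{-2/3}$ over Lipschitz class-probability functions on an interval [13]. Together with Theorem 2, this shows that (1) cannot be improved by any rule for learning the spectrum, apart from logarithmic factors. Theorem 1 attains (1) for $k\ge\sqrt n$. Smaller $k$ cannot beat $n^{-1/2}$, because of the term $1/k$.

For fixed $m$, we have $R\asymp1/k+\sqrt k/n$, whose minimum is of order $n^{-2/3}$, at $k\asymp n^{2/3}$. For $m=\infty$, we have $R=1/k+k^{1/4}n^{-3/4}$, whose minimum is of order $n^{-3/5}$, at $k\asymp n^{3/5}$. At $k=n$, we have $R\asymp n^{-1/2}$ already for one jump. This proves the last three rows of Table I.

## V. Related Methods

### A. Nyström Methods

Cortes *et al.* [4] bound the change in a predictor by the kernel approximation error. Bach [5], Rudi *et al.* [6], and recently Wang and Wang [7] give conditions under which subsampling preserves the rates of the exact method. In [6], the number of landmarks also serves as a regularization parameter, but the rate reached is that of tuned kernel ridge regression. Here subsampling improves the exponent over the exact method with any spectrum.

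Landmarks have been designed through quantization error [3] and through alignment with the leading eigenspace [8]. Theorem 2 shows that even exact recovery of the leading eigenvectors of the kernel matrix can be the wrong goal when the spectrum is learned afterward.

### B. Fixed Kernels and Spatial Adaptation

Donoho and Johnstone [14] showed that linear estimators are limited to the rate $n^{-1/2}$ on bounded variation classes, while wavelet shrinkage attains $n^{-2/3}$. Algorithm 1 does not improve on wavelets. Its interest is that ordinary landmark sampling supplies a localized basis without any such design. For completeness, we verify the linear barrier in our model. This gives the first row of Table I.

*Proposition 2:* A predictor $\sum_jy_jw_j(x)$, with functions $w_j$ chosen without the labels, has worst-case risk $\gtrsim n^{-1/2}$ on $\mathcal F_1$.

*Proof:* Condition on the $w_j$ and on inputs for which $\nu_X$ is regular with $\delta=L^2/n$. Let $Au=\sum_ju(x_j)w_j$ and $f_t=\frac12\mathbf 1_{(t,1]}$. The risk averaged over $t$ is
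$$
\rho\ge\int_0^1\|Af_t-f_t\|^2dt+\tfrac34\sum_j\|w_j\|^2.
$$
Let $e_l=\sqrt2\sin(\pi lx)$ for $l\le D=\lfloor\sqrt n\rfloor$. Since $e_l=2\int_0^1e_l'(t)f_t\,dt$, Bessel's inequality gives $\sum_l\|Ae_l-e_l\|^2\lesssim D^2\rho$. By (7), the matrix $(e_l(x_j))$ has squared operator norm $O(n)$, so $\sum_l\|Ae_l\|^2\lesssim n\rho$. Thus $D\lesssim(D^2+n)\rho$. □

### C. Kernel Learning

Learning the weights of fixed eigenvectors goes back at least to Lanckriet *et al.* [9], and [1] applies the idea to the landmark matrix. The closest statistical analysis is that of Li and Lin [10]. They learn the eigenvalues of a kernel and obtain a near-oracle bound similar in form to (11). Their basis is the population eigenbasis, which is assumed to be uniformly bounded. Our results concern the choice of the basis itself, and the gain comes from features that are far from uniformly bounded.

### D. Disordered Chains

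The localization length $k/\omega^2$ goes back to Matsuda and Ishii [16]. Rigorous treatments for chains with random masses appear in [17] and [18]. Amir *et al.* [22] study localization for matrices whose entries decay exponentially with the distance between random points. We claim no novelty for this phenomenon. Our contribution is its statistical consequence, Theorems 1 and 2.

## VI. Conclusion

Once the spectrum is learned, the sampling error of a Nyström map can be useful. For the Laplace kernel on an interval, $n^{2/3}$ random landmarks give a nearly minimax predictor for piecewise Lipschitz targets, while every reweighting of the exact kernel is polynomially worse. Formula (1) describes the whole transition between the two.

The results are asymptotic, and the logarithmic factors have not been optimized. They concern the squared loss in one dimension. We have not treated the hinge loss, the Gaussian kernel, or $k$-means centers fitted to a finite sample. Such centers retain some sampling noise, and it would be interesting to know whether they retain part of the gain.
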